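\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\kk{\mathbb{K}}
\def\kb{\overline{\mathbb{K}}}
\def\FF{\mathbb{F}}
\def\ZZ{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\Ps{\mathbf{P}_{\mathrm{sym}}}
\def\Es{\mathbf{E}_{\mathrm{sym}}}
\def\one{\mathbf{1}_{\mathrm{inv}}}
\def\GG{\mathcal{G}}
\def\UU{\mathcal{U}}
\def\LL{\mathfrak{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Random Toeplitz-block-Toeplitz matrices]{Syzygies and the rank of random Toeplitz-block-Toeplitz matrices over a finite field}
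\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limiting distribution of the corank of a uniformly random
Toeplitz-block-Toeplitz matrix over a fixed finite field $\FF_q$, when the
number of blocks and their size both tend to infinity. The probability of
corank $k$ tends to $\prod_{i\ge1}(1-q^{1-2i})/\prod_{i=1}^k(q^i-1)$. This is
the law of an unstructured symmetric matrix, although a matrix of order $N$
has here fewer than $4N$ free entries, and it differs from the law of an
ordinary Toeplitz matrix. For Haar distributed entries in $\ZZ_p$, we obtain in
the same limit the distribution of the cokernel. The proof attaches to each
invertible matrix a space of linear syzygies of bivariate polynomials. This
space is maximal isotropic for a quadratic form and determines the matrix up
to a scalar. We count such spaces by a sieve on $\PP^1\times\PP^1$.
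\end{abstract}

\maketitle

\section{Introduction}
A structured matrix depends on few parameters, so that it is cheap to draw
one at random. Over a finite field, the first thing one wants to know about
such a matrix is the distribution of its rank, and in particular the
probability that it is invertible.

For Toeplitz and Hankel matrices the answer is classical. Daykin
\cite{Day} counted the matrices of each rank, and the question was taken up
again by Kaltofen and Lobo \cite{KL} and by Elkies \cite{Elk}. A square
Toeplitz matrix over $\FF_q$ is invertible with probability $1-1/q$, whatever
its order. Garc\'{\i}a-Armas, Ghorpade and Ram \cite{GGR} explained this value
by relating invertible Hankel matrices to pairs of coprime polynomials. Such a
pair also appears in the work of Khalil, Mourrain and Schatzman \cite{KMS13},
who describe an invertible Toeplitz matrix by the two generators of a module
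of syzygies.

The next case is that of two-level Toeplitz matrices, also called
Toeplitz-block-Toeplitz or TBT matrices. It is proposed in \cite{KMS13} to
study them through syzygies of bivariate polynomials, and generators of a
suitable module are given in \cite{KMS09}. Over the complex numbers,
Sakhnovich \cite{Sak} showed that the inverse of a TBT matrix with $m\times m$
blocks of order $n$ is determined by one matrix of size $2m\times2n$. We know
of no earlier result on the limiting distribution of the rank.

The usual tools for random matrices over finite fields do not apply directly.
A TBT matrix of order $N=mn$ has $(2m-1)(2n-1)$ free entries, so a new row
brings fewer than four new entries on average. The method of moments
\cite{Woo} meets the difficulty that the moments diverge: the zero matrix
alone contributes $q^{2m+2n-1}$ to the fourth moment of the size of the kernel.

In this paper we solve the problem for uniform entries. For every fixed $q$
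and $k$, we show that the probability of corank $k$ tends to
\begin{equation}\label{eq:pi}
\pi_k=\frac{\prod_{i\ge1}(1-q^{1-2i})}{\prod_{i=1}^{k}(q^i-1)}
\end{equation}
when $\min(m,n)\to\infty$, with no condition on $m/n$ (Theorem
\ref{thm:main}). For instance, the probability that a binary TBT matrix is
invertible tends to $0.4194\ldots$, against $1/2$ for one level. The numbers
$\pi_k$ form the limiting law of the corank of a uniform symmetric matrix
\cite{Mac,FG}. A TBT matrix becomes symmetric when the order of its columns is
reversed, so the theorem says that the rest of the structure has no effect on
the limit. We then show that a TBT matrix with Haar distributed entries in
$\ZZ_p$ has, in the same limit, the cokernel distribution found in
\cite{CKLPW,Woo} for symmetric matrices and for sandpile groups (Theorem
\ref{thm:coker}). We do not obtain a rate of convergence.

The proof has three steps. In Section \ref{sec:syz} we replace an invertible
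TBT matrix by the linear syzygies of its generators. They form a maximal
isotropic subspace $L$ of a quadratic space of dimension $4m+4n$, subject to
one condition at each point of $\PP^1\times\PP^1$. This construction is a
coordinate-free version, valid over any field, of identities in \cite{Sak}. It
is modelled on the structure theorems in codimension three of Buchsbaum and
Eisenbud \cite{BE} and of Eisenbud, Popescu and Walter \cite{EPW}. Its interest
here is that the number of parameters of $L$ is quadratic in its dimension, so
that moments can be computed. In Section \ref{sec:iso} we use them to sieve out
the subspaces that fail the condition at some point. The local laws are those
of Poonen and Rains \cite{PR}, and the sieve over closed points follows Poonen
\cite{Poo}. The use of moments together with a known parity goes back to
Heath-Brown \cite{HB}; for joint laws of cokernels, see also \cite{Lee}. Since
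we treat only finitely many points at a time, the sieve gives only an upper
bound. In Section \ref{sec:rank} we carry this bound over to singular matrices
by perturbations of bounded rank. The resulting upper bounds add up to $1$, and
so each of them is attained.

For a field $\kk$ with algebraic closure $\kb$, let $S_{i,j}$ be the space of
polynomials of $\kk[x_0,x_1,y_0,y_1]$ that are homogeneous of degree $i$ in
$(x_0,x_1)$ and of degree $j$ in $(y_0,y_1)$. It is zero if $i<0$ or $j<0$. We
put $X=S_{1,0}$ and $Y=S_{0,1}$, with the alternating forms given by
$[x_0,x_1]=[y_0,y_1]=1$.

A \emph{point} is a pair $z$ of non-zero vectors of $\kb^2$, at which these
polynomials can be evaluated. It represents an element of $\PP^1\times\PP^1$.
We define linear forms $\xi_z$ and $\eta_z$ by $[\xi_z,x]=x(z)$ for $x\in X$
and $[\eta_z,y]=y(z)$ for $y\in Y$. They are non-zero and vanish at $z$. A
space or a form keeps its name after extension of scalars.

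Unless otherwise stated, limits and the symbols $o(\cdot)$, $O(\cdot)$ refer to
$\min(m,n)\to\infty$, all other parameters being fixed.

\section{Syzygies and two-level Toeplitz matrices}\label{sec:syz}
A TBT matrix of type $(m,n)$ is a matrix
$$
T=(t_{\alpha-\beta})_{\alpha,\beta},\qquad
\alpha,\beta\in\{0,\dots,m-1\}\times\{0,\dots,n-1\},
$$
of order $N=mn$. Our question is the following.

\begin{prob}\label{pb}
Let the $t_\alpha$ be independent and uniform in $\FF_q$. Find the limit of the
probability that $\dim\ker T=k$.
\end{prob}

In this section the field $\kk$ is arbitrary. We first write $T$ as a bilinear
form on polynomials.

\begin{defn}
Let $V=S_{m-1,n-1}$ and $W=S_{2m-2,2n-2}$. Let $\lambda$ be the linear form on
$W$ that takes the value $t_{(i-m+1,\,j-n+1)}$ on the monomial of degree $i$ in
$x_1$ and $j$ in $y_1$. We put $H_\lambda(u,v)=\lambda(uv)$ for $u,v\in V$.
\end{defn}

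The matrix of the symmetric form $H_\lambda$ in the monomial basis is $T$ with
its columns in reverse order, and $T\mapsto\lambda$ is a linear bijection onto
$W^*$.

If $H$ is any non-degenerate symmetric bilinear form on $V$ and $z$ is a point,
we denote by $k_z$ the non-zero polynomial such that $H(k_z,v)=v(z)$ for all
$v\in V$. We put
$$
G_H(z,w)=H(k_z,k_w)=k_z(w).
$$
The coefficient matrix of the polynomial $G_H$ is the inverse of the matrix of
$H$. In the rest of this section we assume that $T$ is invertible, and
$H=H_\lambda$.

\subsection{The generators}
\begin{defn}
The spaces of generators of $\lambda$ are
\begin{align*}
A_\lambda&=\{a\in S_{m,n-1}:\ \lambda(a\,S_{m-2,n-1})=0\},\\
B_\lambda&=\{b\in S_{m-1,n}:\ \lambda(b\,S_{m-1,n-2})=0\}.
\end{align*}
\end{defn}

For $n=1$, the space $A_\lambda$ is a pencil of polynomials in one variable,
which plays the role of the two generators of \cite{KMS13}.

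\begin{prop}\label{prop:sympl}
The spaces $A_\lambda$ and $B_\lambda$ have dimensions $2n$ and $2m$. The
formula
$$
\omega_A(v_0x_0+v_1x_1,\ v_0'x_0+v_1'x_1)=\lambda(v_0v_1'-v_1v_0'),
\qquad v_i,v_i'\in V,
$$
defines a non-degenerate alternating form on $A_\lambda$. The same formula
with $y_0,y_1$ defines such a form $\omega_B$ on $B_\lambda$.
\end{prop}
\begin{proof}
The right-hand side is a non-degenerate alternating form $\omega$ on $V^2$. The
map $(v_0,v_1)\mapsto v_0x_0+v_1x_1$ from $V^2$ to $S_{m,n-1}$ is onto, with
kernel $I=\{(wx_1,-wx_0):w\in S_{m-2,n-1}\}$. We have
$$
\omega\bigl((wx_1,-wx_0),(v_0,v_1)\bigr)=\lambda\bigl(w(v_0x_0+v_1x_1)\bigr).
$$
Hence $I^\perp$ is the preimage of $A_\lambda$, and it contains $I$. So
$\omega$ induces a non-degenerate alternating form on $I^\perp/I=A_\lambda$,
whose dimension is $2mn-2(m-1)n=2n$. The case of $B_\lambda$ is symmetric.
\end{proof}

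\subsection{The linear syzygies}
A subspace of a quadratic space is called \emph{isotropic} if the quadratic
form vanishes identically on it.

\begin{defn}\label{def:E}
Let $(A,\omega_A)$ and $(B,\omega_B)$ be symplectic spaces of dimensions $2n$
and $2m$, and let $r=2m+2n$. On $E=(A\otimes Y)\oplus(B\otimes X)$ we define the
quadratic form
$$
\theta(a_0\otimes y_0+a_1\otimes y_1+b_0\otimes x_0+b_1\otimes x_1)
=\omega_A(a_0,a_1)-\omega_B(b_0,b_1).
$$
For a point $z$ we put $M_z=(A\otimes\eta_z)\oplus(B\otimes\xi_z)$. An isotropic
subspace $L\subset E$ of dimension $r$ is \emph{regular} if
$\dim(L\cap M_z)=1$ over $\kb$ for every point $z$.
\end{defn}

The polar form of $\theta$ is given by
\begin{equation}\label{eq:polar}
\langle a\otimes\eta+b\otimes\xi,\ a'\otimes\eta'+b'\otimes\xi'\rangle
=[\eta,\eta']\,\omega_A(a,a')-[\xi,\xi']\,\omega_B(b,b').
\end{equation}
It is non-degenerate. The space $E$ has dimension $2r$, and each $M_z$ is
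isotropic of dimension $r$, hence maximal isotropic.

Take now $A=A_\lambda$ and $B=B_\lambda$. The space of linear syzygies of the
generators is the subspace $L_\lambda\subset E$ defined by the polynomial
identity
\begin{equation}\label{eq:syz}
a_0y_0+a_1y_1=b_0x_0+b_1x_1.
\end{equation}

\begin{thm}\label{thm:regular}
The space $L_\lambda$ is isotropic of dimension $r$, and it is regular. The line
$L_\lambda\cap M_z$ is spanned by
$$
\ell_z=\xi_zk_z\otimes\eta_z+\eta_zk_z\otimes\xi_z .
$$
Moreover, for all points $z,w$ and all $a\in A_\lambda$,
\begin{equation}\label{eq:CD}
\omega_A(\xi_zk_z,a)=a(z),\qquad
\omega_A(\xi_zk_z,\xi_wk_w)=[\xi_z,\xi_w]\,G_H(z,w),
\end{equation}
and likewise for $\omega_B$ with $\eta$ in place of $\xi$.
\end{thm}
\begin{proof}
Consider a solution of \eqref{eq:syz}. Choose $v_{ij}\in V$ with
$a_j=v_{0j}x_0+v_{1j}x_1$. The polynomials $b_i'=b_i-v_{i0}y_0-v_{i1}y_1$
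satisfy $b_0'x_0+b_1'x_1=0$. So $(b_0',b_1')=(x_1w,-x_0w)$ with
$w=w_0y_0+w_1y_1$ and $w_j\in S_{m-2,n-1}$. Replace $(v_{0j},v_{1j})$ by
$(v_{0j}+x_1w_j,\,v_{1j}-x_0w_j)$. This does not change the $a_j$, and now
$b_i=v_{i0}y_0+v_{i1}y_1$. Therefore
$$
\omega_A(a_0,a_1)=\lambda(v_{00}v_{11}-v_{01}v_{10})=\omega_B(b_0,b_1),
$$
and $L_\lambda$ is isotropic.

The space $L_\lambda$ is the kernel of a map $E\to S_{m,n}$ whose image lies in
$$
\{f\in S_{m,n}:\ \lambda(f\,S_{m-2,n-2})=0\}.
$$
If $w\in S_{m-2,n-2}$ satisfies $\lambda(w\,S_{m,n})=0$, then $x_0y_0w$ is in
the kernel of $H$, so $w=0$. The displayed space thus has dimension
$(m+1)(n+1)-(m-1)(n-1)=r$. Hence $\dim L_\lambda\ge r$, with equality because
$L_\lambda$ is isotropic.

An element of $L_\lambda\cap M_z$ is a pair $(a,b)\in A_\lambda\times B_\lambda$
with $a\eta_z=b\xi_z$. This identity means that $a=\xi_zg$ and $b=\eta_zg$ for
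some $g\in V$. The conditions $a\in A_\lambda$ and $b\in B_\lambda$ then say
that $g$ is $H$-orthogonal to $\xi_zS_{m-2,n-1}+\eta_zS_{m-1,n-2}$. This sum is
the hyperplane of the polynomials of $V$ that vanish at $z$. So the conditions
hold exactly when $g$ is a multiple of $k_z$.

Finally, for $a=v_0x_0+v_1x_1$ we have
$\omega_A(\xi_zk_z,a)=\sum_i[\xi_z,x_i]\,\lambda(k_zv_i)=a(z)$. Taking
$a=\xi_wk_w$ gives the second identity.
\end{proof}

The next theorem shows that little is lost when we forget that the elements of
$A_\lambda$ and $B_\lambda$ are polynomials.

\begin{thm}\label{thm:unique}
Let $\lambda$ and $\lambda'$ come from invertible TBT matrices of type $(m,n)$.
Let $\varphi:A_\lambda\to A_{\lambda'}$ and $\psi:B_\lambda\to B_{\lambda'}$ be
symplectic isomorphisms which together map $L_\lambda$ onto $L_{\lambda'}$. Then
there is $c\in\kk^*$ such that $\lambda'=c^2\lambda$ and both $\varphi$ and
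$\psi$ are the multiplication by $c^{-1}$.
\end{thm}
\begin{proof}
We mark with a prime the objects attached to $\lambda'$. The map induced by
$(\varphi,\psi)$ sends $M_z$ onto $M_z'$, so it sends $\ell_z$ to
$c(z)\,\ell_z'$ for some $c(z)\ne0$. The vectors $\ell_z$ and $\ell_z'$ never
vanish, and their coordinates are polynomials of bidegree $(m,n)$ in $z$. Hence
$c(z)$ is a regular function on $\PP^1\times\PP^1$, that is a constant $c$.
Evaluation at a rational point shows that $c\in\kk^*$.

We have $\varphi(\xi_zk_z)=c\,\xi_zk_z'$. As $\varphi$ is symplectic,
\eqref{eq:CD} gives $G_H=c^2G_{H'}$, and so $\lambda'=c^2\lambda$. It follows
that $k_z'=c^{-2}k_z$ and $\varphi(\xi_zk_z)=c^{-1}\xi_zk_z$. By the first
identity in \eqref{eq:CD}, no non-zero element of $A_\lambda$ is orthogonal to
all the $\xi_zk_z$. These vectors therefore span $A_\lambda$ over $\kb$, and
$\varphi=c^{-1}$. The same argument applies to $\psi$.
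\end{proof}

\section{Counting isotropic subspaces}\label{sec:iso}
From now on $\kk=\FF_q$. We fix symplectic spaces $A$ and $B$ of dimensions
$2n$ and $2m$, and we use the notation of Definition \ref{def:E}.

\subsection{One point}
We recall three facts on a non-degenerate quadratic space of dimension $2r$ over
$\FF_q$ that has isotropic subspaces of dimension $r$. They hold in every
characteristic; see \cite[Chapter 11]{Tay} and \cite[Section 2]{PR}.
\begin{itemize}
\item[(a)] The maximal isotropic subspaces form two families. Two of them are
in the same family if and only if the dimension of their intersection has the
parity of $r$. The same holds over any extension field.
\item[(b)] An isotropic subspace of dimension $t<r$ is contained in exactly
$\prod_{i=1}^{r-t-1}(q^i+1)$ members of each family.
\item[(c)] The number of maximal isotropic subspaces that meet a given one in
dimension $j$ is $\binom{r}{j}_q\,q^{\binom{r-j}2}$, where $\binom rj_q$ is the
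Gaussian binomial coefficient.
\end{itemize}

In $E$ the integer $r$ is even and $\dim(M_z\cap M_w)\in\{0,2m,2n,r\}$. So all
the $M_z$ are in one family. Let $\LL$ be the set of the $\kk$-subspaces in the
other family. For $L\in\LL$, all the numbers $\dim(L\cap M_z)$ are odd, and
every regular subspace belongs to $\LL$. We write $\Pb_L$ and $\Ex_L$ for the
uniform probability on $\LL$ and its expectation. By (b), an isotropic
$\kk$-subspace $D$ of fixed dimension $t$ satisfies
\begin{equation}\label{eq:contain}
\Pb_L(D\subset L)=\prod_{i=r-t}^{r-1}(q^i+1)^{-1}
=(1+o(1))\,q^{-rt+\binom{t+1}2}.
\end{equation}

Let $z$ be rational and $j$ odd. By (b) and (c), the probability that
$\dim(L\cap M_z)=j$ is at most $4q^{-\binom j2}$, and it tends to
$$
\delta_q(j)=q^{-\binom j2}\prod_{i=1}^j(1-q^{-i})^{-1}
\prod_{i\ge1}(1+q^{-i})^{-1}.
$$
We count the linearly independent $k$-tuples of $L\cap M_z$ by means of
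\eqref{eq:contain} and pass to the limit by dominated convergence. This gives
\begin{equation}\label{eq:localmom}
\sum_{j\text{ odd}}\delta_q(j)\prod_{i=0}^{k-1}(q^j-q^i)=q^{\binom{k+1}2}.
\end{equation}
Euler's identity $\prod_{i\ge1}(1+q^{-i})^{-1}=\prod_{i\ge1}(1-q^{1-2i})=\pi_0$
gives
\begin{equation}\label{eq:delta1}
\delta_q(1)=\prod_{i\ge1}(1-q^{-2i-1}).
\end{equation}
These formulas hold for every prime power $q$, and we shall use them for the
extensions of $\kk$.

\subsection{Several points}
We show that distinct points behave independently. At one of them we record
some more information, which will be needed in Section \ref{sec:rank}.

Fix $e\ge4$ and an extension $\FF=\kk(\zeta)$ of degree $e$, with $Q=q^e$
elements and Galois group $\Sigma$. Let $z_1=((1,\zeta),(1,0))$. Notice that
$[\xi_{\sigma z_1},\xi_{\tau z_1}]\neq0$ for distinct $\sigma,\tau\in\Sigma$.

We use Galois descent in the following form. Let Frobenius act semilinearly on a
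finite-dimensional $\kb$-space, every vector being fixed by some power of it.
Then a stable subspace of dimension $d$ is spanned by its fixed vectors, and
there are $q^d$ of them.

\begin{defn}
Let $\GG$ be the set of the symmetric matrices
$\gamma=(\gamma_{\sigma,\tau})_{\sigma,\tau\in\Sigma}$ over $\FF$, with zero
diagonal, such that $\gamma_{\rho\sigma,\rho\tau}=\rho(\gamma_{\sigma,\tau})$
for all $\rho\in\Sigma$. For a vector
$\ell=a\otimes\eta_{z_1}+b\otimes\xi_{z_1}$ of $M_{z_1}$ defined over $\FF$, and
for a non-degenerate symmetric form $H$ on $V$, we define $\gamma(\ell)$ and
$\gamma(H)$ in $\GG$ by
$$
\gamma(\ell)_{\sigma,\tau}=
\frac{\omega_A(\sigma a,\tau a)}{[\xi_{\sigma z_1},\xi_{\tau z_1}]},\qquad
\gamma(H)_{\sigma,\tau}=G_H(\sigma z_1,\tau z_1)\qquad(\sigma\ne\tau).
$$
\end{defn}

By descent, $|\GG|=q^{\binom e2}$. Let now $z_1,\dots,z_h$ represent elements of
$\PP^1\times\PP^1$ in distinct Galois orbits. Let $\kk_i$ be the field of
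definition of the $i$-th element, with $Q_i=q^{e_i}$ elements. We choose $z_i$
with coordinates in $\kk_i$. For $L\in\LL$, let $L_i$ be the $\kk_i$-space
$L\cap M_{z_i}$ and $d_i$ its dimension.

\begin{prop}\label{prop:moments}
Fix $k_1\ge1$, $k_2,\dots,k_h\ge0$ and $\gamma\in\GG$. Consider the families
$(\ell_{ij})$ such that $\ell_{i1},\dots,\ell_{ik_i}$ are linearly independent
in $L_i$ for each $i$, and $\gamma(\ell_{11})=\gamma$. Their expected number
tends to
$$
\frac1{|\GG|}\prod_{i=1}^hQ_i^{\binom{k_i+1}2}.
$$
\end{prop}
\begin{proof}
Let $t=\sum_ie_ik_i$. There are $q^{rt}$ families of vectors
$\ell_{ij}\in M_{z_i}$ defined over $\kk_i$. We list the conjugates of the
vectors of such a family as
$$
\ell_\nu=a_\nu\otimes\eta_\nu+b_\nu\otimes\xi_\nu\in M_{z(\nu)},
\qquad \nu=1,\dots,t.
$$
Here $\nu$ stands for a triple $(i,j,\sigma)$ with
$\sigma\in\mathrm{Gal}(\kk_i/\kk)$, the point $z(\nu)$ is $\sigma z_i$, and
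$\xi_\nu,\eta_\nu$ are its linear forms. The span $D$ of the $\ell_\nu$ is
defined over $\kk$, and the family lies in $L$ if and only if $D\subset L$. Let
$C\subset\kb^t$ be the space of linear relations between the $\ell_\nu$, and let
$t'=\dim D=t-\dim C$.

\emph{Families with $C\ne0$.} The space $C$ is stable under Frobenius, acting on
the coordinates and on the indices. By descent, the number of possibilities for
$C$ is bounded independently of $m$ and $n$. Fix one that occurs. The $\kb$-space
of all tuples in $\prod_\nu M_{z(\nu)}$ that satisfy the relations of $C$ is
$(A\otimes C_Y)\oplus(B\otimes C_X)$, where
$$
C_Y=\Bigl\{u\in\kb^t:\ \sum_\nu c_\nu u_\nu\eta_\nu=0
\text{ for all }c\in C\Bigr\}
$$
and $C_X$ is defined with $\xi_\nu$ in place of $\eta_\nu$. Choose a basis of
$Y$ over $\kb$ in which each $\eta_\nu$ is proportional to a vector
$(1,\mu_\nu)$, and let $\mu=\diag(\mu_\nu)$. Then
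$\dim C_Y=t-\dim(C+\mu C)\le t'$, with equality only if $\mu C\subset C$. The
same holds for $C_X$, with another diagonal matrix $\mu'$.

Suppose that both dimensions equal $t'$. Then $C$ contains a common eigenvector
of $\mu$ and $\mu'$. The pair $(\mu_\nu,\mu'_\nu)$ determines $z(\nu)$, so this
eigenvector is a relation between vectors attached to a single point. This
contradicts the independence of $\ell_{i1},\dots,\ell_{ik_i}$. By descent, the
number of families with relation space $C$ is therefore at most
$q^{rt'-2\min(m,n)}$. By \eqref{eq:contain}, they contribute
$O(q^{-2\min(m,n)})$ to the expectation.

\emph{Families with $C=0$.} Draw one of the $q^{rt}$ families uniformly.
Expanding its $A$-components in $\kk$-bases of the fields $\kk_i$, we obtain $t$
independent uniform vectors of $A$. They are related to the $a_\nu$ by a fixed
invertible matrix. With probability $1-o(1)$ they are linearly independent,
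which implies $C=0$. Moreover, the pairings of a uniform vector with given
linearly independent vectors are independent and uniform. Revealing the vectors
one at a time, we see that the matrix $(\omega_A(a_\nu,a_{\nu'}))$ is
asymptotically uniform among the Galois equivariant alternating matrices. The
same holds, independently, for $(\omega_B(b_\nu,b_{\nu'}))$.

We have $\theta(\ell_\nu)=0$. So by \eqref{eq:polar}, $D$ is isotropic if and
only if
$$
[\eta_\nu,\eta_{\nu'}]\,\omega_A(a_\nu,a_{\nu'})
=[\xi_\nu,\xi_{\nu'}]\,\omega_B(b_\nu,b_{\nu'})\qquad(\nu<\nu').
$$
Such an equation is non-trivial exactly when $z(\nu)\ne z(\nu')$. This happens
for $\binom t2-\sum_ie_i\binom{k_i}2$ pairs. The condition
$\gamma(\ell_{11})=\gamma$ adds $\binom e2$ equations, which fix
$\omega_A(a_\nu,a_{\nu'})$ for the pairs of conjugates of $\ell_{11}$. All these
equations are linearly independent over $\kb$. Indeed, different pairs involve
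different entries, and for two conjugates of $\ell_{11}$ the isotropy equation
involves $\omega_B$ with a non-zero coefficient. The system is Galois
equivariant, so by descent it holds with limiting probability
$$
q^{-\binom t2+\sum_ie_i\binom{k_i}2}\,|\GG|^{-1}.
$$
We multiply by $q^{rt}$ and by \eqref{eq:contain}. Since
$\binom{t+1}2-\binom t2=\sum_ie_ik_i$, we obtain the stated limit.
\end{proof}

\subsection{The sieve}
\begin{defn}
A \emph{weight} is a function $\Phi:\GG\to[0,\infty)$ that is invariant under
the scalings
$\gamma\mapsto(\sigma(c)\,\tau(c)\,\gamma_{\sigma,\tau})$, $c\in\FF^*$. We
denote by $\overline\Phi$ its mean value on $\GG$. For $L\in\LL$, we put
$\Phi(L)=\Phi(\gamma(\ell))$ if $L$ is regular and $\ell$ spans $L_1$, and
$\Phi(L)=0$ if $L$ is not regular.
\end{defn}

\begin{prop}\label{prop:sieve}
For every weight $\Phi$,
$$
\limsup\Ex_L[\Phi(L)]\le\overline\Phi\,
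\prod_{i\ge1}(1-q^{-2i-1})(1-q^{-2i})^2(1-q^{1-2i}).
$$
\end{prop}
\begin{proof}
Fix $z_1,\dots,z_h$ as above and an even integer $J$. Put
$$
g_i(d)=\prod_{j=1}^J\frac{Q_i^{2j+1}-Q_i^d}{Q_i^{2j+1}-Q_i}.
$$
Then $g_i(1)=1$, $g_i(d)=0$ for $d=3,5,\dots,2J+1$, and $g_i(d)>0$ for
$d>2J+1$. As the $d_i$ are odd, we have for every $L\in\LL$
\begin{equation}\label{eq:major}
\Phi(L)\le\frac1{Q-1}\sum_{0\ne\ell\in L_1}\Phi(\gamma(\ell))
\prod_{i=1}^hg_i(d_i).
\end{equation}
Each $g_i(d)$ is a polynomial in $Q_i^d$. For $i\ge2$, it is thus a linear
combination of the products $\prod_{j=0}^{k-1}(Q_i^d-Q_i^j)$, which count the
independent $k$-tuples in dimension $d$. For $i=1$, it is a linear combination
of the products $\prod_{j=1}^{k-1}(Q^d-Q^j)$, which count the independent
$k$-tuples with a given first vector. By Proposition \ref{prop:moments} and
\eqref{eq:localmom}, the expectation of the right-hand side of \eqref{eq:major}
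tends to
$$
\overline\Phi\,\Bigl(\sum_{d\text{ odd}}\delta_Q(d)\,\frac{Q^d-1}{Q-1}\,g_1(d)
\Bigr)\prod_{i=2}^h\Bigl(\sum_{d\text{ odd}}\delta_{Q_i}(d)\,g_i(d)\Bigr).
$$
For $d>2J+1$ we have
$$
Q_i^d\,g_i(d)\le2Q_i^{(J+1)(d-J-1)+1}\le2Q_i^{d^2/4+1},\qquad
\delta_{Q_i}(d)\le4Q_i^{-d(d-1)/2}.
$$
So the $i$-th sum tends to $\delta_{Q_i}(1)$ when $J\to\infty$, and
$$
\limsup\Ex_L[\Phi(L)]\le\overline\Phi\,\prod_{i=1}^h\delta_{Q_i}(1).
$$

We now let the $z_i$ exhaust the closed points $z$ of $\PP^1\times\PP^1$. This
surface has $(q^j+1)^2$ points over $\FF_{q^j}$. Hence, for $0\le u<q^{-2}$,
$$
\prod_z(1-u^{\deg z})=(1-u)(1-qu)^2(1-q^2u).
$$
We take $u=q^{-2i-1}$ for $i\ge1$ and conclude by \eqref{eq:delta1}.
\end{proof}

We return to matrices. We write $\Pb$ and $\Ex$ when $H=H_\lambda$ with
$\lambda$ uniform in $W^*$. We denote by $\one$ the indicator of the event that
$H$ is non-degenerate.

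\begin{thm}\label{thm:upper}
For every weight $\Phi$, we have
$\limsup\Ex\bigl[\one\,\Phi(\gamma(H))\bigr]\le\pi_0\,\overline\Phi$.
\end{thm}
\begin{proof}
Consider the triples $(\lambda,\varphi,\psi)$ where $H_\lambda$ is
non-degenerate and $\varphi:A_\lambda\to A$, $\psi:B_\lambda\to B$ are
symplectic isomorphisms. To such a triple we associate the image $L$ of
$L_\lambda$. By Theorem \ref{thm:regular}, $L$ is regular and
$\Phi(L)=\Phi(\gamma(H_\lambda))$. By Theorem \ref{thm:unique}, each $L$ comes
from at most $q-1$ triples. Therefore
$$
\Ex\bigl[\one\,\Phi(\gamma(H))\bigr]\le\kappa\;\Ex_L[\Phi(L)],\qquad
\kappa=\frac{(q-1)\,|\LL|}
{|\Sp_{2m}(\kk)|\,|\Sp_{2n}(\kk)|\,q^{(2m-1)(2n-1)}}.
$$
We have
$$
|\LL|=q^{\binom r2}\prod_{i=1}^{r-1}(1+q^{-i}),\qquad
|\Sp_{2n}(\kk)|=q^{n(2n+1)}\prod_{i=1}^n(1-q^{-2i}),
$$
and $\binom r2-m(2m+1)-n(2n+1)-(2m-1)(2n-1)=-1$. So $\kappa$ tends to
$$
(1-q^{-1})\,\pi_0^{-1}\prod_{i\ge1}(1-q^{-2i})^{-2}.
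$$
The product of this number with the constant of Proposition \ref{prop:sieve} is
$\pi_0^{-1}\pi_0^2=\pi_0$.
\end{proof}

\section{Distribution of the rank}\label{sec:rank}
We compare $\Pb$ with the uniform probability $\Ps$ on all the symmetric
bilinear forms on $V$, whose expectation is denoted by $\Es$. It is known, in
every characteristic, that $\Ps(\dim\ker H=k)\to\pi_k$ when $N\to\infty$, and
that $\sum_k\pi_k=1$ \cite{Mac,FG}. For symmetric forms, the bound of Theorem
\ref{thm:upper} is an equality.

\begin{prop}\label{prop:sym}
For every real function $\Phi$ on $\GG$, the quantity
$\Es[\one\,\Phi(\gamma(H))]$ tends to $\pi_0\overline\Phi$.
\end{prop}
\begin{proof}
Let $m\ge e$. The matrix $(G_H(\sigma z_1,\tau z_1))$ represents the restriction
of the form $H^{-1}$ to a fixed subspace of $V^*$ of dimension $e$. Inversion
permutes the invertible symmetric matrices. So it is enough to show that a
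uniform symmetric matrix with a prescribed leading $e\times e$ block is
invertible with limiting probability $\pi_0$.

Let $j$ be the corank of this block. After elimination of its non-degenerate
part, we are left with a matrix
$\left(\begin{smallmatrix}0&R\\R^T&R'\end{smallmatrix}\right)$. Here $R$ is
uniform of size $j\times(N-e)$, and $R'$ is uniform symmetric and independent of
$R$. With probability $1-o(1)$, $R$ has rank $j$. The matrix is then invertible
if and only if $R'$ is non-degenerate on $\ker R$, which has limiting
probability $\pi_0$.
\end{proof}

\subsection{Perturbation at one point}
Assume that $m\ge e$, so that the map $\ev:V\to\FF$, $u\mapsto u(z_1)$, is onto.
For $c\in\FF$, put
$$
\Delta_c(u,v)=\Tr_{\FF/\kk}\bigl(c\,u(z_1)\,v(z_1)\bigr).
$$
This form depends only on the product $uv$. So both $\Pb$ and $\Ps$ are
invariant under $H\mapsto H+\Delta_c$. The $Q$ forms $H+\Delta_c$ make up the
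\emph{class} of $H$.

\begin{prop}\label{prop:class}
For $\Pb$ and for $\Ps$, the map $\ev$ is injective on $\ker H$ with probability
at least $1-1/Q$. When it is injective on $\ker H$, the class of $H$ contains a
non-degenerate form.
\end{prop}
\begin{proof}
A given $u\ne0$ lies in $\ker H$ with probability $q^{-N}$ in both cases. For
$\Pb$, this is because $uV\subset W$ has dimension $N$. As $\ker\ev$ has $q^N/Q$
elements, the first claim follows.

Let $\ev_\sigma$ be the evaluation at $\sigma z_1$. The polynomial
$$
\det\Bigl(H+\sum_{\sigma\in\Sigma}c_\sigma\,\ev_\sigma\otimes\ev_\sigma\Bigr)
$$
has degree at most $1$ in each variable $c_\sigma$. It is not zero. Indeed, some
of the $\ev_\sigma$ restrict to a basis of the dual of $\ker H$ over $\kb$.
Taking $c_\sigma=1$ for these and $c_\sigma=0$ for the others gives a
non-degenerate form. Now replace the $c_\sigma$ by the corresponding powers
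$c,c^q,\dots,c^{q^{e-1}}$. Distinct monomials remain distinct, so we obtain a
non-zero polynomial in $c$ of degree at most $(Q-1)/(q-1)<Q$. It does not vanish
on all of $\FF$.
\end{proof}

For $\gamma\in\GG$ and $s\in\FF$, we define a $\kk$-subspace of $\FF$ and an
integer by
$$
U(\gamma,s)=\Bigl\{w\in\FF:\ sw+\sum_{\tau\in\Sigma}\gamma_{1,\tau}\,\tau(w)=0
\Bigr\},\qquad
\nu(\gamma)=\#\{s\in\FF:\ U(\gamma,s)=0\}.
$$

\begin{prop}\label{prop:kernel}
Let $H$ be non-degenerate, $g=G_H(z_1,z_1)$ and $c\in\FF^*$. Then $\ev$ maps
$\ker(H+\Delta_c)$ bijectively onto $c^{-1}U(\gamma(H),\,g+c^{-1})$.
\end{prop}
\begin{proof}
Put $w=c\,u(z_1)$. Then $u\in\ker(H+\Delta_c)$ if and only if
$u=-\sum_\tau\tau(w)\,k_{\tau z_1}$. In this case $w$ determines $u$, and
evaluation at $z_1$ gives $w\in U(\gamma(H),g+c^{-1})$. Conversely, for $w$ in
this space, the same formula defines a polynomial $u$ with coefficients in $\kk$
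such that $c\,u(z_1)=w$.
\end{proof}

\begin{prop}\label{prop:nu}
For every integer $0\le j<Q/2$, there are at most $(Q+1)^j$ elements
$\gamma\in\GG$ with $\nu(\gamma)\le j$.
\end{prop}
\begin{proof}
Order $\Sigma$ by the powers of Frobenius. The determinant of the $\kk$-linear
map that defines $U(\gamma,s)$ is
$$
P_\gamma(s)=\det\bigl(\gamma+\diag(s,s^q,\dots,s^{q^{e-1}})\bigr).
$$
This is a monic polynomial in $s$ of degree $(Q-1)/(q-1)$, whose values on $\FF$
lie in $\kk$. If $q\ge3$, it follows that $\nu(\gamma)\ge Q/2$ for all $\gamma$.

If $q=2$, the set $\{s:U(\gamma,s)=0\}$ determines the values of $P_\gamma$ on
$\FF$. As $\deg P_\gamma<Q$, it determines $P_\gamma$. For $i\ne i'$, the
coefficient of $s^{Q-1-2^i-2^{i'}}$ in $P_\gamma$ is a principal minor of
$\gamma$ of order $2$, that is the square of the entry in position $(i,i')$. So
this set determines $\gamma$. There are at most $(Q+1)^j$ subsets of $\FF$ with
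at most $j$ elements.
\end{proof}

\subsection{Comparison with symmetric matrices}
\begin{prop}\label{prop:compare}
There are numbers $\varepsilon_e$, which tend to $0$ when $e\to\infty$, with the
following property. Let $\UU$ be a set of $\kk$-subspaces of $\FF$ that is stable
under multiplication by $\FF^*$. Then
$$
\limsup\Bigl(\Pb\bigl(\ev(\ker H)\in\UU\bigr)
-\Ps\bigl(\ev(\ker H)\in\UU\bigr)\Bigr)\le\varepsilon_e .
$$
\end{prop}
\begin{proof}
We also write $\UU$ for the event $\ev(\ker H)\in\UU$. In the class of $H$, let
$f$ be the number of non-degenerate forms and $f_\UU$ the number of forms in the
event $\UU$. If $\chi$ is constant on each class, summation over the classes
gives, for both probabilities,
\begin{equation}\label{eq:classes}
\Ex\Bigl[\one\,\frac{\chi}{f}\Bigr]=\frac1Q\,\Ex\bigl[\chi\,\mathbf 1_{f>0}\bigr].
\end{equation}
For $\chi=f_\UU$, the right-hand side is the probability that $\UU$ holds and
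$f>0$.

Let $\nu_\UU(\gamma)=\#\{s:U(\gamma,s)\in\UU\}$ and $\nu^+=\max(\nu,1)$, and put
$$
\Phi=\frac{\nu_\UU+1}{\nu^+}.
$$
If $\gamma'$ is obtained from $\gamma$ by the scaling with parameter $c$, then
$U(\gamma',c^2s)=c^{-1}U(\gamma,s)$. So $\Phi$ is a weight.

Let $H$ be non-degenerate, and evaluate these functions at $\gamma(H)$. When $c$
runs over $\FF^*$, the element $g+c^{-1}$ runs over $\FF\setminus\{g\}$. By
Proposition \ref{prop:kernel}, we get $\nu^+\le f\le\nu^++1$ and
$|f_\UU-\nu_\UU|\le1$. Since $f_\UU\le Q$ and $\nu^+\ge f/2$, it follows that
\begin{equation}\label{eq:sandwich}
f_\UU\le f\,\Phi\le(f_\UU+2)\Bigl(1+\frac1{\nu^+}\Bigr)
\le f_\UU+4+\frac{2Q}f .
\end{equation}
Proposition \ref{prop:class}, \eqref{eq:classes} and the first inequality of
\eqref{eq:sandwich} give
$$
\Pb(\UU)\le\frac1Q+\Ex[\one\Phi].
$$
Theorem \ref{thm:upper} and Proposition \ref{prop:sym} give
$\Ex[\one\Phi]\le\Es[\one\Phi]+o(1)$. The rest of \eqref{eq:sandwich}, with
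\eqref{eq:classes}, gives
$$
\Es[\one\Phi]\le\Ps(\UU)+\frac4Q+2\,\Es\bigl[f^{-1}\mathbf 1_{f>0}\bigr].
$$

It remains to bound the last expectation, which does not depend on $\UU$. With
$j=\lfloor e/4\rfloor$, it is at most $1/j+\Ps(0<f\le j)$. By
\eqref{eq:classes} and Propositions \ref{prop:sym} and \ref{prop:nu},
$$
\Ps(0<f\le j)\le Q\;\Es\bigl[\one\,\mathbf 1_{\nu\le j}\bigr]
\le Q\,(Q+1)^j\,q^{-\binom e2}+o(1).
$$
We can therefore take
$$
\varepsilon_e=5q^{-e}+\frac2{\lfloor e/4\rfloor}
+2q^{\,e+e(e+1)/4-e(e-1)/2}.\qedhere
$$
\end{proof}

We can now answer Problem \ref{pb}.

\begin{thm}\label{thm:main}
Fix a prime power $q$ and an integer $k\ge0$. Let $T$ be uniform among the TBT
matrices of type $(m,n)$ over $\FF_q$. Then
$$
\lim_{\min(m,n)\to\infty}\Pb(\dim\ker T=k)
=\frac{\prod_{i\ge1}(1-q^{1-2i})}{\prod_{i=1}^{k}(q^i-1)}.
$$
In particular, the probability that $T$ is invertible tends to
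$\prod_{i\ge1}(1-q^{1-2i})$.
\end{thm}
\begin{proof}
Apply Proposition \ref{prop:compare} to the set of the subspaces of dimension
$k$, and then to its complement. By Proposition \ref{prop:class}, the dimensions
of $\ker H$ and $\ev(\ker H)$ differ with probability at most $q^{-e}$, for $\Pb$
and for $\Ps$. Hence
$$
\limsup\bigl|\Pb(\dim\ker H=k)-\pi_k\bigr|\le\varepsilon_e+2q^{-e}.
$$
The left-hand side does not depend on $e$, and we let $e\to\infty$.
\end{proof}

\begin{rem}
Theorem \ref{thm:main} and the proof of Theorem \ref{thm:upper}, with $\Phi=1$,
show that the proportion of regular subspaces in $\LL$ tends to the infinite
product of Proposition \ref{prop:sieve}. So the points of large degree are
negligible in the sieve, although we never estimated their contribution.
\end{rem}

\section{Cokernels over the $p$-adic integers}
To pass from $\FF_p$ to $\ZZ_p$, we need to know that the polynomials of the
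kernel satisfy no quadratic relation. We say that a finite-dimensional subspace
of a commutative $\kk$-algebra, with basis $u_1,\dots,u_k$, is
\emph{quadratically free} if the products $u_iu_j$, $i\le j$, are linearly
independent over $\kk$. This does not depend on the basis.

\begin{prop}\label{prop:free}
Let $\lambda$ be uniform in $W^*$ over a fixed field $\FF_q$. When
$\min(m,n)\to\infty$, the probability that $\ker H_\lambda$ is quadratically
free tends to $1$.
\end{prop}
\begin{proof}
Let $\UU$ be the set of the subspaces of $\FF$ that are not quadratically free.
It is stable under $\FF^*$. If $\ker H$ is not quadratically free, then either
$\ev$ is not injective on it or $\ev(\ker H)\in\UU$.

Under $\Ps$, given that the corank is $k$, the kernel is a uniform subspace of
dimension $k$. The values at $z_1$ of a random basis of it are therefore
asymptotically independent and uniform in $\FF$. A non-zero quadratic form
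vanishes at a uniform point of $\FF^k$ with probability at most $2/Q$, and there
are $q^{\binom{k+1}2}$ quadratic forms in $k$ variables over $\kk$. By
Propositions \ref{prop:class} and \ref{prop:compare}, the upper limit of the
probability that $\ker H_\lambda$ is not quadratically free is at most
$$
q^{-e}+\varepsilon_e+\sum_{k\ge0}\pi_k\min\bigl(1,\,2q^{\binom{k+1}2-e}\bigr).
$$
This tends to $0$ when $e\to\infty$.
\end{proof}

For a finite abelian $p$-group $\Gamma$, let $s(\Gamma)$ be the number of
perfect symmetric bilinear pairings $\Gamma\times\Gamma\to\mathbb Q/\ZZ$, and put
$$
\pi(\Gamma)=\frac{s(\Gamma)}{|\Gamma|\,|\mathrm{Aut}\,\Gamma|}
\prod_{i\ge1}(1-p^{1-2i}).
$$
Let $\Sym_N(\ZZ_p)$ be the group of the symmetric matrices of order $N$. The
probability that a Haar distributed element of $\Sym_N(\ZZ_p)$ has cokernel
isomorphic to $\Gamma$ tends to $\pi(\Gamma)$ when $N\to\infty$. This is
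\cite[Theorem 2]{CKLPW}, summed over the pairings.

\begin{thm}\label{thm:coker}
Fix a prime $p$ and a finite abelian $p$-group $\Gamma$. Let $T$ be a TBT matrix
of type $(m,n)$ whose entries $t_\alpha$ are independent and Haar distributed in
$\ZZ_p$. Then
$$
\lim_{\min(m,n)\to\infty}\Pb(\coker T\simeq\Gamma)=\pi(\Gamma).
$$
\end{thm}
\begin{proof}
Reversing the columns does not change the cokernel. Let $\Lambda$ be either the
$\ZZ_p$-module of the matrices $H_\lambda$ or the whole of $\Sym_N(\ZZ_p)$, and
let $H$ be Haar distributed in $\Lambda$. We condition on the reduction of $H$
modulo $p$, whose corank we call $k$. Then $H=H_0+pH'$, with $H_0$ fixed and $H'$
Haar distributed in $\Lambda$. In the first case we assume that the kernel
modulo $p$ is quadratically free. By Proposition \ref{prop:free}, this discards
an event of probability $o(1)$.

Choose a basis of $\ZZ_p^N$ whose last $k$ vectors lift a basis of the kernel
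modulo $p$. In this basis
$$
H=\begin{pmatrix}H_1&pC\\pC^T&pD\end{pmatrix}
$$
with $H_1$ invertible over $\ZZ_p$. So $\coker H\simeq\coker(pD')$, where
$D'=D-p\,C^TH_1^{-1}C$. The matrices $H_1$, $C$ and $D$ are affine functions of
$H'$ with coefficients in $\ZZ_p$.

The map $\Lambda\to\Sym_k(\ZZ_p)$ that takes the last diagonal block is onto
modulo $p$; in the first case, this is what quadratic freeness means. Hence it
is onto, and we can write $\Lambda=\Lambda'\oplus\Sym_k(\ZZ_p)$, where
$\Lambda'$ is its kernel. Fix the component of $H'$ in $\Lambda'$. Then $D$ is
Haar distributed, and the map $D\mapsto D'$ is the identity plus $p$ times a
$1$-Lipschitz map. It is thus an isometry. So it permutes the residue classes
modulo each power of $p$, and $D'$ is Haar distributed in $\Sym_k(\ZZ_p)$.

The conditional law of the cokernel therefore depends only on $k$, and it is the
same for the two modules $\Lambda$. By Theorem \ref{thm:main}, the two laws of
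$k$ converge to the same probability law $(\pi_k)$, so their distance in total
variation tends to $0$. The result follows from the symmetric case.
\end{proof}

\section{Conclusion}
An invertible TBT matrix is determined, up to a scalar, by the position of its
space of linear syzygies in a quadratic space of dimension $4m+4n$. Counting
these spaces gave the limiting law of the corank over a fixed finite field, and
of the cokernel over $\ZZ_p$, for uniform entries and $\min(m,n)\to\infty$. Both
laws are those of unstructured symmetric matrices.

Several questions remain open. We have no rate of convergence, and the count
uses the uniform distribution in an essential way. We have not treated the case
where $n\ge2$ is fixed and $m\to\infty$. We expect the law \eqref{eq:pi} to hold
also for three or more levels, but our description by isotropic subspaces is
particular to two variables.

\end{document}
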